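# Depth Makes the Layer-Wise Information Bottleneck Deterministic

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be regularized by charging each layer for its mutual information with the preceding layer. Dai et al. (2018) proposed this energy as a principle for compression, and then worked with a Gaussian surrogate. In this paper we determine what the exact energy does. For any data with $I(x;y)<\infty$, its optimal value per layer converges with the depth $L$ to that of the *deterministic* information bottleneck, whose penalty is the entropy of a hard quantizer. The worst-case gap has order exactly $\gamma\log(1+R/L)$, where $\gamma$ is the penalty weight and $R=\max\{1,I(x;y)/\gamma\}$. In every near-optimal deep network, most layers are close to a deterministic cluster label plus uninformative noise. No alphabet size, width, or smoothness constant enters these statements. They rest on a new coding inequality: for every Markov chain $X\to U\to V$, the channel from $X$ to $V$ can be reproduced exactly, in one shot and with shared randomness, by a quantizer of entropy at most $I(U;V)+O(I(X;U\mid V))$.

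## 1. Introduction

Mutual information is widely used as a measure of how much a network has compressed its input, yet it is not the size of anything the network stores. A long vector of noisy real numbers can carry very little information. Even the best one-shot code for such a vector may exceed the mutual information by a logarithmic term (Li & El Gamal, 2018). It is therefore not obvious that minimizing information should produce a compact representation.

Dai et al. (2018) based their pruning method, VIBNet, on the layer-wise energy

$$\mathcal L_i=\gamma I(h_{i-1};h_i)-I(h_i;y),\tag{1}$$

where $h_i$ is the $i$-th layer, $h_0=x$ is the input, and $y$ is the label. They hoped that it would separate a compact useful part of each layer from a disposable remainder. Their analysis concerns a surrogate reached through several approximations, with (1) serving as motivation. What (1) itself selects was left open.

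One detail of (1) turns out to be decisive. The usual bottleneck charges $I(x;h_i)$, whereas (1) charges

$$I(h_{i-1};h_i)=I(x;h_i)+I(h_{i-1};h_i\mid x).\tag{2}$$

Noise that a layer hands to its successor is thus paid for like signal. A continuous representation must either be copied with high precision, which is expensive, or be blurred again at every layer. A discrete one can be copied indefinitely at a fixed price. We show that this tension determines the solution, with three main contributions:

1. We prove that the layer-wise energy passes from the classical information bottleneck at depth one to the deterministic information bottleneck at infinite depth. The worst-case rate is determined up to absolute constants.

2. We prove that near-optimal networks become hard clusterings in most layers, although nothing in the energy or the architecture asks for discreteness.

3. We give the penalty an operational meaning for every network, optimal or not. Its layers can be reproduced exactly by quantizers whose average entropy is at most the average adjacent-layer information, plus an overhead that vanishes with depth.

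## 2. Related Information Bottleneck Work

The information bottleneck (Tishby et al., 2000) was brought to deep learning by Tishby & Zaslavsky (2015); see Goldfeld & Polyanskiy (2020) for a survey. Its optimal encoders are generally stochastic, and for Gaussian data they are noisy linear projections (Chechik et al., 2005). Strouse & Schwab (2017) argued that entropy is a better measure of compression, and introduced the deterministic bottleneck as a separate objective. Goldfeld et al. (2019) linked information compression in noisy networks to clustering empirically. Yang et al. (2017) studied a multi-layer bottleneck with coding over many inputs, where the one-shot effects considered here disappear.

The closest earlier result is the strong functional representation lemma of Li & El Gamal (2018), which builds on Harsha et al. (2010). It reproduces a channel of information $I$ with entropy $I+\log(1+I)+O(1)$, and the logarithm is necessary (see also Braverman & Garg, 2014). Applied to (1), it bounds the gap to the deterministic bottleneck by $\gamma(\log(1+R)+O(1))$ at every depth, which gives no convergence. We use the Poisson construction of Li & El Gamal. We also use a level-set description of coding cost, close to those of Goc & Flamich (2024) and Flamich et al. (2025).

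When $I(X;U\mid V)=0$, our coding inequality is a consequence of the classical double Markov lemma, which extracts a common sufficient statistic from $U$ and $V$ (Csiszár & Körner, 2011). Related questions about approximate common variables arise for the natural latents of Wentworth & Lorell (2025). For us it is essential that the error is linear and that the coefficient of $I(U;V)$ is exactly one. Finally, long cascades of prescribed channels were studied by Niesen et al. (2007) and Polyanskiy & Wu (2016). Here the channels and their alphabets are free to be chosen.

## 3. Model Development

All variables take values in standard Borel spaces, and logarithms are natural. Fix $(x,y)$ with $I(x;y)<\infty$, a weight $\gamma>0$ shared by all layers, and a number

$$R\ge\max\{1,\ I(x;y)/\gamma\}.$$

A *network* of depth $L$ is any Markov chain $y\to x=h_0\to h_1\to\dots\to h_L$. Its energy per layer is

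$$\mathcal E\triangleq\frac1L\sum_{i=1}^L\mathcal L_i,$$

and $\mathcal E_L^*$ is the infimum over all such networks. Lower bounds on $\mathcal E_L^*$ therefore apply to every width, activation function, and noise model. The value $\mathcal E_1^*$ is that of the classical information bottleneck.

The deterministic bottleneck has the value

$$\mathcal D\triangleq\inf_t\ \big\{\gamma H(t(x))-I(t(x);y)\big\}\le0,$$

where $t$ ranges over measurable maps with countably many values. The network $h_1=\dots=h_L=t(x)$ shows that $\mathcal E_L^*\le\mathcal D$.

To measure how far a representation $h$ is from a hard clustering of $x$, we define its *softness*

$$S(h)\triangleq\inf_{w,t}\ \Big\{I\big(x;h\mid w(h)\big)+\mathbb P\big[w(h)\ne t(x)\big]^2\Big\},\tag{3}$$

with $w$ and $t$ countably valued. Small softness means that a label can be read from $h$, that this label is nearly a function of the input, and that the rest of $h$ says almost nothing more about the input. If $I(x;h)<\infty$, a fine quantization $w$ makes the first term arbitrarily small, so $S(h)\le1$.

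Throughout, $c$, $C_0$, and $C$ are positive absolute constants, and

$$\omega(s)\triangleq\min\{Cs,\ 3+\log(1+s)\}.$$

This function is within constant factors of $\log(1+s)$ for all $s>0$.

## 4. Quantization via Depth

Our first result identifies the optimal energy.

**Theorem 1** *For all data and every depth,*

$$\mathcal D-\gamma\,\omega(R/L)\ \le\ \mathcal E_L^*\ \le\ \mathcal D.\tag{4}$$

*Conversely, for every $L\ge1$ and $R\ge1$ there are finitely valued data and a weight $\gamma$, with $I(x;y)/\gamma\le R$, for which*

$$\mathcal E_L^*\le\mathcal D-c\,\gamma\log(1+R/L).\tag{5}$$

Stated in terms of the summed energy, all stochastic and continuous layers together save at most $C\gamma R$ over the best hard quantizer, however many layers there are. The objective of Strouse & Schwab thus arises from mutual information alone, as the deep limit of (1).

Agreement of optimal values would still allow good networks to look nothing like quantizers. The next result excludes this.

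**Theorem 2** *Every network of finite energy satisfies*

$$\frac1L\sum_{i=1}^LS(h_i)\ \le\ 4\left(\frac{\mathcal E-\mathcal D}{\gamma}+\frac{CR}{L}\right).$$

In particular, any network that does at least as well as the best quantizer has average softness $O(R/L)$. This is a precise form of the separation that motivated Dai et al. The useful part of a layer is a discrete label, and the remainder is disposable.

The use of *adjacent* layers is essential. With the penalty $I(x;h_i)$, one can apply an optimal stochastic encoder once and then copy its output. The optimal value is then $\mathcal E_1^*$ at every depth.

## 5. Analysis of Exact Layer Codes

Both theorems come from a statement that does not involve labels. A *code* for $X\to V$ consists of:

- a random seed $Z$ independent of $X$;
- a countably valued message $T=t(X,Z)$;
- a possibly randomized decoder that produces $\hat V$ from $(T,Z)$, such that $(X,\hat V)$ has exactly the law of $(X,V)$.

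Let $\Psi(X\to V)$ be the infimum of $H(T\mid Z)$ over all codes. For each fixed seed, a code is a hard quantizer. We always have $\Psi(X\to V)\ge I(X;V)$.

**Theorem 3** *Let $X\to U\to V$ be a Markov chain with $I(X;U)$ and $I(U;V)$ finite. Then, with softness measured relative to $X$,*

$$\Psi(X\to V)+\tfrac14S(U)\ \le\ I(U;V)+C_0\,I(X;U\mid V).\tag{6}$$

There is no additive constant in (6). The only error is proportional to $I(X;U\mid V)=I(X;U)-I(X;V)$, the information lost in one step, and these losses telescope along a network. This leads to the following.

**Theorem 4** *For any $R\ge1$, every chain $x=h_0\to h_1\to\dots\to h_L$ with $I(x;h_1)\le R$ satisfies*

$$\Psi(x\to h_L)\ \le\ \frac1L\sum_{i=1}^L\Psi(x\to h_i)\ \le\ \frac1L\sum_{i=1}^LI(h_{i-1};h_i)+\omega(R/L).$$

At $L=1$ this has the form of the strong functional representation lemma. At large depth both the logarithm and the additive constant disappear. Since the reproduction is exact, it preserves the expected value of every loss function.

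The proof of Theorem 3 compares values of $U$ by their posterior laws on $X$. Imagine encoding the same input twice, independently. If the second encoding rarely lands near $u$, then passing $u$ on accurately means passing on much noise. The second term of (2) is then large enough to pay the usual coding overhead. The other values of $U$ form small, well-separated clusters. We code the cluster label first, and the fluctuations within a cluster cost only a fraction of the information charged for them.

The delicate case is a rare jump between clusters. A jump of probability $\pi$ has entropy of order $\pi\log(1/\pi)$, which is not linear in $\pi$. If the two posteriors barely overlap, the jump loses enough information about $X$ to pay for this. If they overlap more, the seed helps to predict the label, and this saving pays instead.

## 6. Examples and Discussion

### 6.1 Networks That Attain the Rate

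The networks behind (5) read an input made of blocks. Each layer keeps a prefix exactly, blurs the next block, and discards the rest. The following layer discards the blurred block, so no noise is ever handed on. Each layer can therefore collect the advantage of a stochastic encoder afresh, but it uses up one block in doing so. Dividing $R$ nats among $L$ layers gives the order $\log(1+R/L)$.

### 6.2 Gaussian Gates

Dai et al. suggested that weighting the data term by $L$ keeps deep networks from ignoring the data. Theorem 1 confirms this for the exact energy whenever $\mathcal D<0$. Their Gaussian variational bound, which per layer reads

$$\tilde{\mathcal E}=\frac\gamma L\sum_{i=1}^L\mathbb E\,\mathrm{KL}\big[p(h_i\mid h_{i-1})\,\|\,q_i\big]-\mathbb E\log q(y\mid h_L),$$

behaves differently.

**Proposition 5** *Fix $\gamma>0$ and data with finitely many labels. Suppose that each $p(h_i\mid h_{i-1})$ and each $q_i$ is Gaussian with diagonal covariance. Then $\tilde{\mathcal E}\ge H(y)-o(1)$ as $L\to\infty$, uniformly over all widths and all mean and variance functions.*

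The value $H(y)$ is attained by ignoring the input. With exact mutual information in place of the KL terms, the limit is instead $H(y)+\mathcal D$. Proposition 5 is an instance of the dissipation phenomenon of Polyanskiy & Wu (2016). It does not cover the final VIBNet loss, which omits part of the KL term.

### 6.3 Discussion

Our results concern the content and coding cost of representations. They do not bound the computation needed to evaluate a quantizer, or show that gradient descent finds one. The constant is also very large: the proof gives $C\le10^{35}$, so the $R/L$ regime should be read as asymptotic. We do not know whether $\Psi(X\to V)\le I(U;V)+I(X;U\mid V)$ always holds. That would bound one-shot coding cost by the common information of Wyner (1975) with no overhead at all.

## Appendix A. Two Coding Lemmas

In Appendices A and B, $X\to U\to V$ is as in Theorem 3. Let $\mu_u$ and $\nu_v$ be the laws of $X$ given $U=u$ and given $V=v$, with densities $r_u$ and $r_v$ relative to $P_X$. Put $s_u=dP_{V|u}/dP_V$, and note that $r_v(x)$ is also the density $dP_{V|x}/dP_V$ at $v$. Define

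$$\begin{aligned}
\iota(u)&=\mathrm{KL}[\mu_u\|P_X],&\Delta(u)&=\mathbb E\big[\mathrm{KL}[\mu_u\|\nu_V]\,\big|\,U=u\big],\\
b(u)&=\mathrm{KL}[P_{V|u}\|P_V],&J(u)&=\mathbb E\big[\mathrm{KL}[P_{V|u}\|P_{V|X}]\,\big|\,U=u\big].
\end{aligned}$$

The means of $\iota$ and $b$ are $I(X;U)$ and $I(U;V)$. The other two means are $\Delta\triangleq I(X;U\mid V)$ and $J\triangleq I(U;V\mid X)$. We discard the null set on which any of these quantities is undefined or infinite. Given $U=u$, the variables $X$ and $V$ are independent, and

$$\log r_u(X)-\log s_u(V)=\log\frac{r_u(X)}{r_V(X)}-\log\frac{s_u(V)}{r_V(X)}.\tag{7}$$

Taking expectations gives $\iota(u)-b(u)=\Delta(u)-J(u)$.

Suppose that messages are given nonnegative weights $q_Z(\cdot)$ whose sum has expectation at most one. The inequality $\log z\le z-1$ then gives

$$H(T\mid Z)\le\mathbb E[-\log q_Z(T)].\tag{8}$$

Consider a countable family of disjoint sets $w$ of values of $U$, called *clusters*, each with probability $P(w)>0$. Let $O$ be their union. Let $W$ be the cluster containing $U$ if $U\in O$, and let $W=U$ otherwise. Put

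$$f_w(x)=\mathbb P[U\in w\mid X=x],\qquad\delta_w=1-\mathbb E[f_w(X)\mid U\in w].$$

**Lemma 1** *There is a code for $X\to W$, with a deterministic decoder, whose entropy is at most*

$$\sum_wP(w)\Big[\log\frac1{P(w)}-\frac{\delta_w^2}2\Big]+\mathbb E\Big[\mathbf 1_{U\notin O}\big(\iota(U)+\log(1+J(U)+\Delta(U))+3\big)\Big].\tag{9}$$

*In particular, taking no clusters and applying Jensen's inequality,*

$$\Psi(X\to U)\le I(X;U)+\log(1+J+\Delta)+3.\tag{10}$$

**Proof.** Let $Z$ be a Poisson process of points $(w,\tau)$ with intensity $P_W\otimes d\tau$, $\tau>0$. For a cluster, set $r_w=f_w/P(w)$. The message is the point minimizing $\tau/r_w(X)$, and the decoder outputs its first coordinate.

Given $X=x$, the rescaled points $(w,\tau/r_w(x))$ form a Poisson process with intensity $P_{W|x}\otimes d\tau$. The selected point is therefore distributed as $(W,r_W(X)\xi)$, where $\xi$ is an independent standard exponential variable. So the code is exact.

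*Weights for clusters.* Only the earliest point of a cluster $w$ can be selected. If it arrives at time $\tau$, put $e_w=P(w)\tau$ and $m=1-\delta_w>0$, and give it the weight

$$P(w)\,m^{-1}\exp(e_w-e_w/m).$$

Later points of $w$ get weight zero. Since $e_w$ is standard exponential, the expected weight is $P(w)$. Given that $w$ is selected, $e_w=f_w(X)\xi$ has mean $m$. The conditional cost in (8) is thus

$$\log\frac1{P(w)}+\log m+1-m\le\log\frac1{P(w)}-\frac{\delta_w^2}2.$$

*Weights outside $O$.* Put $\sigma_u=3+J(u)+\Delta(u)$, and give the point $(u,\tau)$ the weight

$$\frac1{2\sigma_u\tau}\exp\big(-|\log\tau-b(u)|/\sigma_u\big).$$

This is a probability density in $\tau$. The expected total of all weights is therefore one.

The negative part of a log-likelihood ratio has mean at most $1/e$ under its numerator law. By (7), followed by Jensen's inequality over $V$,

$$\mathbb E\big[|\log r_u(X)-b(u)|\,\big|\,U=u\big]\le\Delta(u)+J(u)+4/e.$$

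Also $\mathbb E|\log\xi|\le1+1/e$ and $\mathbb E\log\xi\le0$. Given that $u$ is selected, we obtain $\mathbb E|\log\tau-b(u)|\le\sigma_u$ and $\mathbb E\log\tau\le\iota(u)$. The conditional cost is at most

$$\iota(u)+\log(2\sigma_u)+1\le\iota(u)+\log(1+J(u)+\Delta(u))+3.\qquad\square$$

**Lemma 2** $\ \Psi(X\to V)\le\frac14I(U;V)+22\,I(X;U)$.

**Proof.** We use rejection sampling. Let $Z$ be a Poisson process of points $(v,\lambda,\tau)$ with intensity $P_V\otimes d\lambda\otimes d\tau$, where $\lambda,\tau>0$. A point *accepts* $x$ if $r_v(x)>\lambda$. Write $p(v,\lambda)=P_X[r_v>\lambda]$. Points accepting $x$ arrive at rate one in $\tau$, and their first coordinates have law $P_{V|x}$. The message is the earliest of them.

Give point $n$ the weight $p_n\prod_{\tau_l<\tau_n}(1-p_l)$. These weights sum to at most one, since they are the probabilities of being the first success among independent coins. Given $x$, the rejecting points are independent of the accepting ones, and the first acceptance time has mean one. The expected cost is consequently

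$$\int\Big[\mathbf 1_{r_v(x)>\lambda}\log\frac1p+\mathbf 1_{r_v(x)\le\lambda}\log\frac1{1-p}\Big]\,dP_V\,d\lambda.$$

Averaging over $x$, with $h_2$ the binary entropy,

$$\Psi(X\to V)\le\mathbb E\int_0^\infty h_2(p(V,\lambda))\,d\lambda.\tag{11}$$

For fixed $v$ and $X\sim P_X$, couple $r_v(X)$ monotonically with a standard logistic variable $\Lambda$. Put $\Lambda_v(x)=\mathbb E[\Lambda\mid X=x]$. The upper tail of $\Lambda$ of probability $p$ has integral $\int_{1-p}^1\log\frac z{1-z}\,dz=h_2(p)$. Hence the inner integral in (11) equals $\int\Lambda_v\,d\nu_v$.

We have $\int\Lambda_v\,dP_X=0$. For $|\theta|\le\frac12$, Jensen's inequality gives

$$\log\int e^{\theta\Lambda_v}dP_X\le\log\frac{\pi\theta}{\sin\pi\theta}\le2\theta^2.$$

By the Donsker–Varadhan inequality, $\kappa(u,v)\triangleq\int\Lambda_v\,d\mu_u$ therefore satisfies

$$|\kappa(u,v)|\le\inf_{0<\theta\le1/2}\big(\iota(u)/\theta+2\theta\big)\le3\sqrt{\iota(u)}+2\iota(u).$$

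The right side of (11) is $\mathbb E\,\kappa(U,V)$, while $\kappa$ has mean zero under $P_U\otimes P_V$. By Pinsker's inequality, $\int|dP_{V|u}-dP_V|\le\min\{2,\sqrt{2b(u)}\}$. Thus

$$\mathbb E\,\kappa(U,V)\le\mathbb E\big[3\sqrt{2\iota(U)b(U)}+4\iota(U)\big]\le\mathbb E\big[\tfrac14b(U)+22\,\iota(U)\big].\qquad\square$$

## Appendix B. Proof of Theorem 3

Set $a=2^{-20}$ and $\epsilon=a^2/100$. Let $\rho$ denote total variation distance between posteriors, so that $\rho(u,u')=\mathrm{TV}(\mu_u,\mu_{u'})$ and $\rho(u,v)=\mathrm{TV}(\mu_u,\nu_v)$. Let $(U',V')$ be a copy of $(U,V)$ that is conditionally independent of it given $X$. Define the jump events

$$F=\{\rho(U,V)>\epsilon\},\qquad F'=\{\rho(U',V')>\epsilon\}.$$

By Pinsker's and Markov's inequalities, their common probability $\pi$ satisfies

$$\pi\le\Delta/(2\epsilon^2).\tag{12}$$

**Step 1: the clusters.** Call $u$ a *core point* if $\mathbb P[\rho(u,U')\le2\epsilon\mid U=u]\ge a$. Let $O$ consist of the points at distance less than $3\epsilon$ from a core point. Link two points of $O$ when their distance is less than $3\epsilon$, and let the clusters be the connected components.

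The clusters are $\rho$-open and at least $3\epsilon$ apart. Since $L^1(P_X)$ is separable, they are measurable and countable in number. Each $u$ in a cluster $w$ is within $3\epsilon$ of a core point whose whole $2\epsilon$-ball lies in $w$. Hence

$$\int f_w\,d\mu_u\ge a-3\epsilon\ge a/2\qquad(u\in w),\tag{13}$$

and in particular $P(w)>0$.

Every cluster has diameter at most $30\epsilon/a\le a$. Suppose otherwise, and take a chain of links starting at $u_0$ and ending farther than $30\epsilon/a$ from it. For each $j=0,\dots,2/a$, some point of the chain has distance from $u_0$ in $[15j\epsilon,(15j+3)\epsilon)$. Choose a core point $c_j$ within $3\epsilon$ of it. The balls $B_j$ of radius $2\epsilon$ about the $c_j$ are disjoint, and

$$\mathbb P[U'\in B_j\mid U=u_0]\ge a-\rho(u_0,c_j)\ge a-30\epsilon/a-6\epsilon\ge a/2.$$

These probabilities sum to more than one, which is impossible.

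Define $W$ and $\delta_w$ as in Appendix A, and abbreviate

$$p=\mathbb P[U\notin O],\quad\Sigma=\sum_wP(w)\delta_w^2,\quad I_X=I(X;U\mid W),\quad I_V=I(U;V\mid W).$$

A Markov kernel whose rows are pairwise within total variation $a$ contracts KL divergence by the factor $a$ (Cohen et al., 1993; Del Moral et al., 2003). Applying this to $u\mapsto\mu_u$ within each cluster gives $I(X;V\mid W)\le aI_V$. Since $I(X;U\mid V,W)\le\Delta$, we obtain

$$I_X\le aI_V+\Delta.\tag{14}$$

**Step 2: points outside the clusters.** Fix $u\notin O$ and let $B=\{v:\rho(u,v)\le\epsilon\}$. As $u$ is not a core point,

$$\mathbb P[V'\in B\mid u]\le a+\mathbb P[F'\mid u].$$

By convexity, $J(u)\ge\mathrm{KL}[P_{V|u}\|P_{V'|u}]$. The Donsker–Varadhan inequality with test function $\log(1/a)\mathbf 1_B$ gives

$$J(u)\ge\log(1/a)\,\big(1-\mathbb P[F\mid u]\big)-1-\mathbb P[F'\mid u]/a.$$

Therefore $\mathbb E[\mathbf 1_{U\notin O}J(U)]\ge12.8\,p-2\pi/a$.

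Use $\iota=b+\Delta-J$ and $\log(1+z)\le z/2+0.2$. The integrand in the second term of (9) is then at most $b(u)+2\Delta(u)+3.2-J(u)/2$. That term is consequently at most

$$\mathbb E[\mathbf 1_{U\notin O}\,b(U)]-3p+2\Delta+\pi/a.\tag{15}$$

**Step 3: the cluster label.** The chain rule for divergence gives

$$\sum_wP(w)\log\frac1{P(w)}=\mathbb E[\mathbf 1_{U\in O}\,b(U)]-I_V+\mathbb E\Big[\mathbf 1_{U\in O}\log\frac1{P(W\mid V)}\Big].\tag{16}$$

Let $Q(\cdot\mid v)$ be any subprobability on the clusters. By $\log z\le z-1$, the last term is at most

$$p+\mathbb E[-\mathbf 1_{U\in O}\log Q(W\mid V)].$$

At most one cluster is within distance $\epsilon$ of $v$. Call it $\hat w(v)$, with $\hat w(v)$ a dummy symbol if there is none. Put

$$g_w(v)=\int f_w\,d\nu_v=\mathbb P[U'\in w\mid V=v],\qquad\zeta(v)=\sum_{w\ne\hat w(v)}g_w(v)\le1.$$

We choose

$$Q(\hat w(v)\mid v)=1-\zeta(v)^2/16,\qquad Q(w\mid v)=g_w(v)^2/16\quad(w\ne\hat w(v)).$$

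These weights sum to at most one. If $W=\hat w(V)$, the cost is at most $\zeta(V)^2/8$.

If instead $U\in O$ and $W\ne\hat w(V)$, then $F$ occurs. For $u\in w$, apply data processing to a coin with success probability $f_w(X)$. With (13) this gives

$$\mathrm{KL}[\mu_u\|\nu_v]\ge\frac a2\log\frac1{g_w(v)}-\log2.$$

The cost in this case is thus at most $\frac4a(\mathrm{KL}[\mu_U\|\nu_V]+1)$. Its total contribution is at most $\frac4a(\Delta+\pi)$.

It remains to bound $\mathbb E\,\zeta(V)^2$. For $u\in w$, put $\delta(u)=\mathbb P[U'\notin w\mid U=u]$. If $U'$ lies in a cluster other than $\hat w(V)$, then $U\notin O$, or $F$ occurs, or $U'$ is outside the cluster of $U$. Since $U'$ and $V$ are independent given $U$,

$$\zeta(V)\le\mathbb P[\{U\notin O\}\cup F\mid V]+\mathbb E[\mathbf 1_{U\in O}\,\delta(U)\mid V].$$

Given $U\in w$, the variable $\delta(U)$ has mean $\delta_w$. Its variance is at most $\frac12I(X;U\mid W=w)$ by Pinsker's inequality. Therefore

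$$\mathbb E\,\zeta(V)^2\le2(p+\pi)+2\Sigma+I_X.$$

Substituting these estimates into (16),

$$\sum_wP(w)\log\frac1{P(w)}\le\mathbb E[\mathbf 1_{U\in O}\,b(U)]-I_V+\tfrac54p+\tfrac14\Sigma+\tfrac18I_X+\tfrac5a(\Delta+\pi).\tag{17}$$

**Step 4: assembling the code.** By (15) and (17), the code of Lemma 1 has entropy at most

$$I(U;V)-I_V-p-\tfrac14\Sigma+\tfrac18I_X+\tfrac6a(\Delta+\pi).$$

If its output is a point $u\notin O$, the decoder samples from $P_{V|u}$. If its output is a cluster $w$, we append the message of Lemma 2 for the chain conditioned on $U\in w$, using an independent seed for each cluster.

Given the output $w$, the input has law $P_{X|W=w}$ and is independent of the new seed. The combined code is therefore exact. Since conditioning reduces entropy, the appended message costs at most $\frac14I_V+22I_X$. With (14),

$$\begin{aligned}
\Psi(X\to V)+I_X+\tfrac14(p+\Sigma)&\le I(U;V)-\tfrac34I_V+24I_X+\tfrac6a(\Delta+\pi)\\
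&\le I(U;V)+24\Delta+\tfrac6a(\Delta+\pi).
\end{aligned}$$

By (12), the last line is at most $I(U;V)+C_0\Delta$ with $C_0=4\cdot10^{34}$.

Finally, let $t(x)$ be a cluster maximizing $f_w(x)$, or a dummy symbol if there are no clusters. Then

$$\mathbb P[W=t(X)]\ge\mathbb E\sum_wf_w(X)^2=\sum_wP(w)(1-\delta_w).$$

Hence $\mathbb P[W\ne t(X)]^2\le(p+\sum_wP(w)\delta_w)^2\le p+\Sigma$. Quantizing $W$ finely outside $O$ makes it countably valued and increases $I_X$ by an arbitrarily small amount. So $S(U)\le I_X+p+\Sigma$, which proves (6). $\square$

## Appendix C. Proofs of Theorem 4, the Bounds (4), and Theorem 2

We take $C=2C_0+6$. All adjacent-layer informations may be assumed finite. Append a constant layer $h_{L+1}$, and define

$$J_i=I(h_{i-1};h_i\mid x),\qquad\Delta_i=I(x;h_{i-1})-I(x;h_i)\quad(i\ge2).$$

Then $J_1=J_{L+1}=0$ and $\sum_{i=2}^{L+1}\Delta_i=I(x;h_1)$.

**Theorem 4.** The first inequality holds because a decoder for $h_i$ can run the remaining layers. For the second, put $e_i=\Psi(x\to h_i)-I(x;h_i)$. By (2), we must show that

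$$\sum_{i=1}^Le_i\le\sum_{i=1}^LJ_i+L\,\omega(R/L).$$

Applying (10) to $x\to h_i\to h_{i+1}$ gives $e_i\le J_{i+1}+\log(1+\Delta_{i+1})+3$. Summing and using concavity bounds the overhead by $L(3+\log(1+R/L))$.

Alternatively, (10) with a constant third variable gives $e_1\le3+\log(1+R)\le4R$. Theorem 3 gives $e_i\le J_i+C_0\Delta_i$ for $i\ge2$. Summing bounds the overhead by $CR$. $\square$

**The bounds (4).** Consider any code for $x\to h_i$, with its seed independent of $(x,y)$. Each value of the seed gives a quantizer, so

$$\gamma H(T\mid Z)-I(T;y\mid Z)\ge\mathcal D.$$

Exactness and data processing give $I(T;y\mid Z)=I(T,Z;y)\ge I(h_i;y)$. Hence

$$\gamma\Psi(x\to h_i)-I(h_i;y)\ge\mathcal D.\tag{18}$$

A layer with $I(x;h_i)>R$ has $\mathcal L_i\ge0\ge\mathcal D$. The other layers, if any, form a final segment $h_j,\dots,h_L$ of length $L'\le L$. Apply Theorem 4 to $x\to h_j\to\dots\to h_L$, and use $I(x;h_j)\le I(h_{j-1};h_j)$. With (18),

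$$\sum_{i=1}^L\mathcal L_i\ge L\mathcal D-\gamma L'\omega(R/L').$$

The quantity $L'\omega(R/L')$ is nondecreasing in $L'$, which proves the lower bound. The upper bound was shown in Section 3. $\square$

**Theorem 2.** Put $d_i=(\mathcal L_i-\mathcal D)/\gamma$. If $I(x;h_i)>2R$, then $d_i\ge R\ge S(h_i)$. This finishes the proof if all layers are of this kind.

Otherwise let $h_j$ be the first layer with $I(x;h_j)\le2R$. By (10) and (18),

$$d_j\ge-3-\log(1+2R)\ge-5R.$$

For $i>j$, Theorem 3 and (18) give $d_i\ge\frac14S(h_{i-1})-C_0\Delta_i$. Since $\sum_{i>j}\Delta_i\le2R$ and $S(h_L)\le1\le R$, summing yields

$$\frac14\sum_iS(h_i)\le\sum_id_i+(2C_0+6)R.\qquad\square$$

## Appendix D. Proof of the Lower Bound (5)

Let $k(\beta)=\log2-h_2(\frac{1+\beta}2)$. Its power series gives, for $|\beta|\le1$,

$$\beta^2/2+\beta^4/12\le k(\beta)\le\beta^2/2+\beta^4/5.$$**One block.** Let $\mathcal A=\{\pm1\}^d$ and $M=2^d$. For a law $\mu$ on $\mathcal A$, put $\mu_*=\max_z\mu(z)$ and $\sigma=\sum_z\mu(z)^2$. We construct Euclidean vectors $\phi(z)$ with $\|\phi(z)\|^2=\log M$ and two properties. First, every $\mu$ satisfies

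$$\|\mathbb E_\mu\phi\|^2+\mu_*-\sigma\le\log(M\mu_*)+K(1-\sigma).\tag{19}$$

Second, for some $\beta$, every product law $\mu$ with coordinate means $\pm\beta$ satisfies

$$\|\mathbb E_\mu\phi\|^2\ge d\,k(\beta)+G.\tag{20}$$

For $d=1$, take $\phi(z)=z\sqrt{\log2}$. If $|\mathbb E_\mu z|=s$, the left side of (19) is

$$s^2\log2+s(1-s)/2\le s\log2\le\log(1+s).$$

So (19) holds with $K=0$. With $\beta=\frac12$, (20) holds with $G=0.042$.

For large $d$, let $\mathbf e_z$ be orthonormal vectors and set

$$\eta=\sqrt{\frac{\log d}{12d}},\qquad\lambda=d\Big(\log2-\frac{1+\eta}2\Big),\qquad\phi(z)=\Big(\sqrt{\tfrac{1+\eta}2}\,z,\ \sqrt\lambda\,\mathbf e_z\Big).$$

With $s=\|\mathbb E_\mu z\|$ we have $\|\mathbb E_\mu\phi\|^2=\frac{1+\eta}2s^2+\lambda\sigma$. Taking $\beta^2=\eta$ gives (20) with $G=\frac1{40}\log d$. We now verify (19) with an absolute constant $K$.

If $\sigma>1/d$, then $\|\mathbb E_\mu\phi\|^2\le\log M-\lambda(1-\sigma)$. Concavity gives $\log\mu_*\ge\log\sigma\ge-2(1-\sigma)\log d$. Since $\lambda\ge2\log d$ for large $d$, any $K\ge1$ suffices.

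If $\sigma\le1/d$, then $\lambda\sigma\le1$ and $1-\sigma\ge\frac12$. It is enough to prove

$$\tfrac{1+\eta}2s^2\le\log(M\mu_*)+O(1).\tag{21}$$

This is trivial for $s\le2$. Subadditivity of entropy gives

$$\log(M\mu_*)\ge\sum_jk(\mathbb E_\mu z_j)\ge\frac{s^2}2+\frac{s^4}{12d},$$

which proves (21) when $s^2\ge6\eta d$.

For the remaining range we use Eaton's inequality (Eaton, 1970; Pinelis, 1994). It states that $\mathbb E(\langle\theta,z\rangle-r)_+^3\le\mathbb E(g-r)_+^3$ for uniform $z$, any unit vector $\theta$, any real $r$, and a standard Gaussian $g$. Take $\theta=\mathbb E_\mu z/s$ and $r=s-1/s$. Then Jensen's inequality gives

$$s^{-3}\le\mathbb E_\mu(\langle\theta,z\rangle-r)_+^3\le M\mu_*\cdot6r^{-4}e^{-r^2/2}.$$

Thus $\log(M\mu_*)\ge s^2/2+\log s-O(1)$. The convex function $\eta s^2/2-\log s$ is nonpositive at both $s=2$ and $s=\sqrt{6\eta d}$, and hence between them. This proves (21).

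**Many blocks.** Let $x=(x_1,\dots,x_n)$ be uniform on $\mathcal A^n$. Let $\Phi(x)$ concatenate the vectors $\mathbf 1[x_{<l}=v]\,\phi(x_l)$ over all $l\le n$ and all prefixes $v\in\mathcal A^{l-1}$. Then $\|\Phi(x)\|^2=n\log M$. We claim that every nonempty set $A$ satisfies

$$\|\mathbb E[\Phi\mid A]\|^2\le\log\frac1{P(A)}+K.\tag{22}$$

The case $n=0$ is trivial. For the induction step, put $f(z)=\mathbb P[A\mid x_1=z]$, $f_*=\max f$, and $\mu(z)=f(z)/(MP(A))$. By the induction hypothesis, the left side of (22) is at most

$$\|\mathbb E_\mu\phi\|^2+\sum_{z:\,\mu(z)>0}\mu(z)^2\Big(\log\frac1{f(z)}+K\Big).$$

Now $\log\frac1{f(z)}\le\log\frac1{f_*}+\frac{\mu_*}{\mu(z)}-1$. Together with (19), this bounds the last display by $\log(M\mu_*/f_*)+K$, as claimed.

**The labels.** Suppose $\Phi$ has $N$ coordinates. Let $y$ consist of an independent uniform index $j\le N$ and a random sign with conditional mean $\tau\Phi_j(x)$. Set $\gamma=\tau^2/(2N)$. The expansion of $k$ shows that, as $\tau\to0$ and uniformly over representations $h$,

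$$I(h;y)/\gamma=\mathbb E\|\mathbb E[\Phi\mid h]\|^2-\|\mathbb E\Phi\|^2+o(1).$$

In particular $I(x;y)/\gamma\le nd$ for small $\tau$. Applying (22) to each cell of a quantizer gives

$$\mathcal D/\gamma\ge\|\mathbb E\Phi\|^2-K-o(1).$$

For $i\le n$, let $h_i=(x_1,\dots,x_{n-i},\tilde x_{n-i+1})$. The tilde means that each sign is flipped independently with probability $(1-\beta)/2$. This is a Markov chain with $I(h_{i-1};h_i)=(n-i)\log M+d\,k(\beta)$. By (20),

$$\mathcal L_i/\gamma\le\|\mathbb E\Phi\|^2-G+o(1)\le\mathcal D/\gamma-(G-K)+o(1).$$

First take $d=1$ and $n=\min\{L,\lfloor R\rfloor\}$, with all later layers constant. Here $\mathbb E\Phi=0$ and $\mathcal D/\gamma=o(1)$. The gap $\mathcal D-\mathcal E_L^*$ is therefore at least $0.02\,\gamma\min\{1,R/L\}$ for small $\tau$.

When $R/L$ is large, take instead $n=L$ and $d=\lfloor R/L\rfloor$. The gap is then at least $\gamma(\frac1{40}\log d-K-1)$. The two estimates together prove (5). $\square$

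## Appendix E. Proof of Proposition 5

Let $K_i$ be the expected KL term of layer $i$, and $\bar K$ their average. We may assume $\bar K\le H(y)/\gamma$, since otherwise there is nothing to prove. After removing degenerate coordinates and standardizing, each $q_i$ is $\mathcal N(0,I)$.

Suppose $\mathcal N(m,\mathrm{diag}[s^2])$ has divergence at most $\kappa$ from $q_i$. The Gaussian KL formula gives

$$\|m\|^2\le2\kappa,\qquad\|s-\mathbf 1\|^2\le2\kappa,\qquad s_j^2\ge e^{-2\kappa-1}.$$

Two such laws have Bhattacharyya distance

$$B=\sum_j\Big[\frac{(m_j-m_j')^2}{4(s_j^2+s_j'^2)}+\frac12\log\Big(1+\frac{(s_j-s_j')^2}{2s_js_j'}\Big)\Big]\le3\kappa e^{2\kappa+1}.$$

Since $1-\mathrm{TV}\ge\frac12e^{-2B}$, they can be coupled to agree with probability at least $\alpha=\frac12\exp(-6\kappa e^{2\kappa+1})$.

Run the network on $x$ and on a copy $x'$ independent of $(x,y)$, coupling the two runs maximally at each layer. The probabilities $n_i=\mathbb P[h_i\ne h_i']$ are nonincreasing. Markov's inequality gives

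$$n_{i-1}-n_i\ge\alpha\,(n_L-2K_i/\kappa).$$

Summing yields $n_L\le2\bar K/\kappa+1/(\alpha L)$, which tends to zero for $\kappa=\frac13\log\log L$.

Since $h_L'$ is independent of $y$, we have $\mathbb E\,\mathrm{TV}(P_{y|h_L},P_y)\le n_L$. Entropy is uniformly continuous on a finite simplex, so

$$\tilde{\mathcal E}\ge H(y\mid h_L)\ge H(y)-o(1).\qquad\square$$

## References

Braverman, M. and Garg, A. Public vs private coin in bounded-round information. *ICALP*, 2014.

Chechik, G., Globerson, A., Tishby, N., and Weiss, Y. Information bottleneck for Gaussian variables. *JMLR*, 2005.

Cohen, J. E., Iwasa, Y., Rautu, G., Ruskai, M. B., Seneta, E., and Zbăganu, G. Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.*, 1993.

Csiszár, I. and Körner, J. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

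Dai, B., Zhu, C., and Wipf, D. Compressing neural networks using the variational information bottleneck. arXiv, 2018.

Del Moral, P., Ledoux, M., and Miclo, L. On contraction properties of Markov kernels. *Probab. Theory Related Fields*, 2003.

Eaton, M. L. A note on symmetric Bernoulli random variables. *Ann. Math. Statist.*, 1970.

Flamich, G., Sriramu, S. M., and Wagner, A. B. The redundancy of non-singular channel simulation. arXiv, 2025.

Goc, D. and Flamich, G. On channel simulation with causal rejection samplers. *ISIT*, 2024.

Goldfeld, Z. and Polyanskiy, Y. The information bottleneck problem and its applications in machine learning. arXiv:2004.14941, 2020.

Goldfeld, Z., van den Berg, E., Greenewald, K., Melnyk, I., Nguyen, N., Kingsbury, B., and Polyanskiy, Y. Estimating information flow in deep neural networks. *ICML*, 2019.

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

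Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

Niesen, U., Fragouli, C., and Tuninetti, D. On the capacity of line networks. *IEEE Trans. Inf. Theory*, 2007.

Pinelis, I. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.*, 1994.

Polyanskiy, Y. and Wu, Y. Dissipation of information in channels with input constraints. *IEEE Trans. Inf. Theory*, 2016.

Strouse, D. and Schwab, D. J. The deterministic information bottleneck. *Neural Computation*, 2017.

Tishby, N., Pereira, F. C., and Bialek, W. The information bottleneck method. arXiv:physics/0004057, 2000.

Tishby, N. and Zaslavsky, N. Deep learning and the information bottleneck principle. arXiv:1503.02406, 2015.

Wentworth, J. and Lorell, D. Natural latents: Latent variables stable across ontologies. arXiv, 2025.

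Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

Yang, Q., Piantanida, P., and Gündüz, D. The multi-layer information bottleneck problem. *ITW*, 2017.
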